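# One Training Matrix, Many Fading Channels: How Much Does the Draw of the Matrix Matter?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed channel acquisition in FDD massive MIMO uses one Gaussian training matrix, drawn offline, for every user and every fading block. Its phase transition is nevertheless analyzed over the draw of the matrix, with the channel held fixed. With $M$ antennas, that draw moves the required training by order $\sqrt M$ pilots. We ask how much of this effect survives fading. We consider noiseless weighted $\ell_1$ recovery of exactly sparse channels with complex Gaussian pilots, when both the missed support and the correctly excluded set have size proportional to $M$. If the path phases are independent and centered, the outage curve of almost every individual matrix is one explicit Gaussian tail, with relative error $M^{-1/2+o(1)}$ down to polynomially small outage levels. The draw of the matrix then changes the required training by only $M^{o(1)}$ pilots. For polynomially many independently fading users, we obtain a product formula for joint recovery and, for users with equal parameters, a Gumbel law. If instead the phases have a coherent component, the matrix matters at order $\sqrt M$.**

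***Index Terms*—Massive MIMO, FDD, weighted $\ell_1$ minimization, partial support information, phase transition, outage, superconcentration.**

## I. Introduction

Downlink training is a main cost of frequency-division duplexing (FDD) with large arrays. Shen, Zhang, Alsusa and Letaief [1] reduce it by giving each user an estimate of the angular support of its channel. The user solves a weighted $\ell_1$ problem that leaves the estimated support unpenalized, as in [2]. The Gaussian training matrix is generated offline and is known to everyone. The number of pilots needed is estimated by a Gaussian width.

The probabilities in that analysis refer to a fixed channel and a fresh matrix. In a deployed system the matrix is fixed and the channel changes. The difference could be significant. For a fixed channel, the number of pilots needed has standard deviation of order $\sqrt M$, and all of it comes from the matrix. Some matrices might therefore be better than others by order $\sqrt M$ pilots. Users with the same support might also fail together, since they use the same columns. This matters for the group training that [1] proposes as future work.

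In this paper we ask: *does a matrix that is lucky for one channel stay lucky when the channel fades?* In the noiseless, proportional regime, we show that it does not when the path phases are independent and centered. The entire width of the transition is then reproduced by the fading, within a single matrix.

### A. Related Works

Gordon's theorem [3], [4] bounds the number of real Gaussian measurements needed for convex recovery. The transition is located at the statistical dimension of the descent cone [5], [6]. The closest result to ours is that of Goldstein, Nourdin and Peccati [7]. For a real matrix and a nondegenerate cone of statistical dimension $\delta$, they show that the transition has a Gaussian shape, with additive error $O(1/\sqrt{\log\delta})$. They also relate its variance to the mean projection onto the cone. These results average over the matrix. The complex transition is studied in [8], [9].

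Results for an individual matrix concern the leading order. Deterministic matrices were observed in [10] to share the Gaussian threshold. Chen *et al.* [11] prove this for a broad class of matrices, with random supports and phases, locating the threshold to within $o(M)$ measurements. The matrix min–max theorem of [12] handles a fixed number of convex problems with a common Gaussian matrix, also at leading order. We know of no earlier determination of the outage curve of an individual matrix inside the transition window.

We borrow three ideas. The link between small overlaps and small variance is central to superconcentration [13]. Adding one measurement at a time is the leave-one-out method, as in [14]. The induction that gives the exponent $1/2$ follows Bolthausen's proof of martingale Berry–Esseen bounds [15].

### B. Contributions

The following hold for noiseless recovery under Assumption A of Section II.

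1) For independent centered phases, we determine the outage curve of an individual matrix with relative error $M^{-1/2+o(1)}$, down to polynomially small levels (Theorem 2). The mean training length and the training lengths at such outage levels are fixed to within $M^{o(1)}$ pilots (Corollary 3). A limit theorem for a fixed number of channels would give only $o(\sqrt M)$.

2) For such phases, we find the training needed by polynomially many independently fading users with arbitrary, possibly identical, supports (Corollary 4).

3) We show that a coherent phase component restores a dependence of order $\sqrt M$ on the matrix (Proposition 5).

The first two results follow from a theorem on general random convex cones (Theorem 7).

### C. Organization and Notations

Section II describes the model and Section III states the results. Section IV develops the geometric analysis. Section V gives an example and Section VI concludes. Proofs are in the appendices.

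*Notations:* We identify $\mathbb C^M$ with $\mathbb R^{2M}$ and write $x\cdot y=\Re\{x^Hy\}$. A standard Gaussian vector has independent $\mathcal N(0,1)$ real coordinates. $\|\cdot\|_F$ is the Frobenius norm, taken over $\mathbb R$ for real-linear maps. $\phi$, $\Phi$ and $Q=1-\Phi$ are the standard normal density, distribution function and tail. The positive constants $c,C$ do not depend on $M$.

## II. System Model

The angular channel $h\in\mathbb C^M$ has support $T$. The user holds an estimate $\widehat T$ of size $\hat s$. Both sets are fixed. Put

$$T_1=T\setminus\widehat T,\qquad T_0=(T\cup\widehat T)^c,\qquad s_1=|T_1|,\qquad s_0=|T_0|.$$

In the notation of [1], $s_1=s-\alpha\hat s$.

The training matrix $A$ has rows $a_1^H,\dots,a_M^H$, where the $a_j$ are independent standard Gaussian vectors, independent of $h$. Its first $n$ rows form $A_n$. The DFT factor in [1] is absorbed by unitary invariance, and the scaling of $A$ is irrelevant. After $n$ pilots the user solves

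$$(\mathcal P1)\qquad \min_x\ \sum_{j\notin\widehat T}|x_j|\quad\text{subject to}\quad A_nx=A_nh .$$

*Definition 1:* The *overhead* $N$ is the least $n$ for which $h$ is the unique solution of $(\mathcal P1)$. The *outage curve* of $A$ is $z\mapsto\mathbb P(N>z\mid A)$.

Let $\xi_j=h_j/|h_j|$ for $j\in T_1$, and $\xi_j=0$ otherwise.

*Assumption A:* $s_0,s_1\ge c_0M$ for a fixed $c_0>0$.

*Assumption B:* The phases $\xi_j$, $j\in T_1$, are independent and have mean zero.

The independent Rayleigh gains simulated in [1] satisfy Assumption B. The nonzero amplitudes are arbitrary.

## III. Outage Curve of a Fixed Training Matrix

Let $m_k(t)=\int_t^\infty(r-t)^k\,r e^{-r^2/2}\,dr$. Let $t>0$ be the unique solution of $s_0m_1(t)=s_1t$, and write $m_k=m_k(t)$. Define

$$\bar N=\hat s+\frac{s_1(2+t^2)+s_0m_2}{2},\qquad \sigma^2=\frac{s_0m_2(2+2t^2-m_2)-2t^2s_1}{4}.\tag{1}$$

The number $2\bar N$ is the bound in [1, Prop. 8]. Under Assumption A, $\sigma$ is of order $\sqrt M$.

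*Theorem 2:* Let Assumptions A and B hold. Fix $\epsilon\in(0,1/2)$ and $b>0$, and let $M\ge M_0(c_0,\epsilon,b)$. With probability at least $1-M^{-b}$, the matrix $A$ satisfies, for all real $z$,

$$\big|\mathbb P(N>z\mid A)-Q(x)\big|\le M^{-1/2+\epsilon}\,Q(x)\Phi(x)+M^{-b},\qquad x=\frac{z-\bar N}{\sigma}.\tag{2}$$

The exponent $1/2$ cannot be increased, because $N$ is an integer and $\sigma\asymp\sqrt M$.

*Corollary 3:* Under the assumptions of Theorem 2 and for large $M$, the following hold with probability at least $1-M^{-b}$. First, $|\mathbb E[N\mid A]-\bar N|\le M^\epsilon$. Second, for every $P_0\in[M^{-b},1/2]$, the least $n$ with $\mathbb P(N>n\mid A)\le P_0$ is within $M^\epsilon$ of $\bar N+\sigma Q^{-1}(P_0)$.

By a union bound, choosing the best of polynomially many Gaussian matrices therefore saves only $M^{o(1)}$ pilots.

*Corollary 4:* Let $K\le M^b$ users with independent channels share $A$. Suppose that each satisfies Assumptions A and B with the same $c_0$. Let user $k$ have overhead $N_k$ and parameters $(\bar N_k,\sigma_k)$. For large $M$, with probability at least $1-M^{-b}$,

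$$\sup_z\left|\mathbb P\Big(\max_kN_k\le z\,\Big|\,A\Big)-\prod_{k=1}^K\Phi\Big(\frac{z-\bar N_k}{\sigma_k}\Big)\right|\le M^{-1/2+\epsilon}.\tag{3}$$

If all users have the same $(\bar N,\sigma)$ and $K\to\infty$, then

$$\sqrt{2\ln K}\;\frac{\max_kN_k-\bar N}{\sigma}-2\ln K+\tfrac12\ln(4\pi\ln K)$$

converges in distribution to the standard Gumbel law.

The overlaps between the users' supports do not enter (3). The next result shows that centered phases are essential.

*Proposition 5:* Let Assumption A hold, and let the phases have any joint law with $\|\mathbb E\xi\|^2\ge c_0M$. Then $\operatorname{Var}(\mathbb E[N\mid A])\ge cM$ for large $M$.

*Proof of Theorem 2 to Proposition 5:* See Appendix E. ■

## IV. Phase Transition Analysis

We use stochastic domination [16]. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $M^{-B}$ for every fixed $B$ and large $M$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le M^\eta Y$ w.o.p. for every fixed $\eta>0$. These bounds are uniform over the cones and indices involved. For vectors they refer to the norm.

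### A. Random Cones

*Definition 6:* Let $\mathcal K\subset\mathbb C^M$ be a closed convex cone with metric projection $\Pi$. Let $g$ be standard Gaussian and $F(g)=\|\Pi g\|^2$. Set

$$\delta=\mathbb EF,\qquad v=\operatorname{Var}F-2\delta,\qquad \mu=\mathbb E\,\Pi g,\qquad \nu=\mu/\sqrt\delta,$$

with $\nu=0$ if $\delta=0$. Let $D(g)$ be the real Jacobian of $\Pi$, and $\bar D=\mathbb ED$.

Here $\delta$ is the statistical dimension, and $v$ is the variance of the conic intrinsic volumes [6]. We call $\nu$ the *axis* of the cone.

*Theorem 7:* Let $\mathcal K$ be a random closed convex cone, independent of $A$. Suppose that $\delta$ and $v$ are nonrandom, that $v\ge c_0M$, and that the axes of two independent copies satisfy $\nu^H\nu'\prec M^{-1/2}$. Let $N=\min\{n:\mathcal K\cap\ker A_n=\{0\}\}$. For fixed $\epsilon\in(0,1/2)$ and $b>0$, the bound (2) holds w.o.p. for all $z$, with $\bar N=\delta/2$ and $\sigma=\sqrt v/2$.

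*Proof:* See Appendix D. ■

The following lemma connects this theorem to $(\mathcal P1)$.

*Lemma 8:* Under Assumption A, let $\mathcal K_\xi=\{x:\xi\cdot x+\|x_{T_0}\|_1\le0\}$. Almost surely, the overhead equals $\min\{n:\mathcal K_\xi\cap\ker A_n=\{0\}\}$. The numbers $\delta,v$ do not depend on $\xi$, and for large $M$,

$$|\delta-2\bar N|\le C,\qquad |v-4\sigma^2|\le C\sqrt M,\qquad v\ge cM .$$

Moreover $\nu=-\lambda\xi/\sqrt{s_1}$, where $\lambda\in[c,1]$ does not depend on $\xi$.

We also need the following inequalities. Bounds of the first kind appear in [7].

*Lemma 9:* For any cone with $\delta>0$, put $p=\|\nu\|^2\le 1$ and $y=v/(2\delta)$. Then

$$\frac p{2-p}\le y\le p,\qquad \|\bar D\|_F^2\le(1-p)\delta .$$

*Proof of Lemmas 8 and 9:* See Appendix A. ■

### B. Effect of One Pilot

Fix $\kappa\in(0,1/4)$ and put $L=\lceil M^\kappa\rceil$. A subscript $a$ refers to the cone $\mathcal K\cap\{x:a^Hx=0\}$.

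*Proposition 10:* Let $\delta\ge L$ and let $a$ be standard Gaussian. Then

$$\delta_a=\delta-2-\big(|a^H\nu|^2-2p\big)+O_\prec(\delta^{-1/2}),\qquad \mathbb E\delta_a=\delta-2+O_\prec(\delta^{-1}),\tag{4}$$

$$v_a=v+O_\prec(1),\qquad \mathbb Ev_a=v-4p^2+O_\prec(\delta^{-1/2}),\tag{5}$$

$$\nu_a=\nu-\delta^{-1}\bar D(aa^H\nu)+O_\prec(\delta^{-1}),\qquad \mathbb E\nu_a=\nu+O_\prec(\delta^{-3/2}).\tag{6}$$

*Proof:* See Appendix B. ■

By (4), the luck of a pilot for a given channel is essentially its energy along the axis. Two channels with orthogonal axes thus have nearly uncorrelated luck. The difficulty is that the pilots also move the axes, and the same pilots move both.

### C. Evolution Along the Training Sequence

From now on, $\delta_n,v_n,\nu_n,p_n,y_n$ refer to $\mathcal K\cap\ker A_n$. Let $\tau=\min\{n:\delta_n<L\}$, so that $\tau\le M$ almost surely.

*Lemma 11:* Let $\mathcal K$ be fixed with $v\ge c_0M$. There is $c_1=c_1(c_0)>0$ such that w.o.p., for all $j\le n\le\tau$:

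(a) $\delta_n/2+(n-j)\le\delta_j\le2\delta_n+3(n-j)$;

(b) $v_n\ge c_1\delta_n$, and $p_n\ge3/4$ whenever $\delta_n\le c_1M$;

(c) $\tau\le N\le\tau+9L$.

Part (b) and Lemma 9 show that the axis becomes stiff as the cone shrinks. This keeps two axes apart until training is almost complete.

*Lemma 12:* Let two fixed cones satisfy $v,v'\ge c_0M$, and put $q_n=\nu_n^H\nu_n'$. Then, for all $n<\min(\tau,\tau')$,

$$q_n\prec\big(1+\sqrt M\,|q_0|\big)\min(\delta_n,\delta_n')^{-1/2}.$$

*Proof of Lemmas 11 and 12:* See Appendix C. ■

## V. Numerical Illustration

The following numbers are evaluations of (1) and (3), not simulations. Take $M=1000$, $|T|=105$, $\hat s=98$ and $|T\cap\widehat T|=80$. Then $t\approx2.00$, $\bar N\approx191.7$ and $\sigma\approx6.55$. For all users to succeed with probability $0.9$, the product formula asks for about 200 pilots when $K=1$, about 212 when $K=100$, and about 220 when $K=10^4$. Our error bounds are asymptotic and do not certify these finite-size values.

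## VI. Conclusions

For noiseless recovery in the proportional regime with independent centered phases, almost all Gaussian training matrices have the same outage curve, up to a shift of $M^{o(1)}$ pilots. For polynomially many independently fading users with equal parameters, the cost of sharing the matrix is about $\sigma\sqrt{2\ln K}$ additional pilots when $K$ is large. Noise, off-grid leakage and sublinear sparsity are not covered. We also leave open whether $M^{o(1)}$ can be replaced by a constant.

## Appendix A: Proof of Lemmas 8 and 9

We use standard properties of conic projections. We have $F=\operatorname{dist}^2(\cdot,\mathcal K^\circ)$, where $\mathcal K^\circ$ is the polar cone. Also $\nabla F=2\Pi$, $g\cdot\Pi g=F$ and $g-\Pi g\in\mathcal K^\circ$. Almost everywhere, $D$ is symmetric and $0\preceq D\preceq I$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}D=\delta$. By the Poincaré inequality, $Y=\Pi g-\mu$ has real covariance at most $I$.

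*Lemma 9.* Let $e_k$ be the squared $L^2$ norm of the component of $F$ in the $k$th Wiener chaos. Then

$$e_1=4\|\mu\|^2,\qquad \sum_kke_k=\mathbb E\|\nabla F\|^2=4\delta,\qquad \sum_kk(k-1)e_k=4\mathbb E\|D\|_F^2\le4\delta.\tag{7}$$

So $w_k=ke_k/(4\delta)$, $k\ge1$, are probability weights with $w_1=p$ and $\sum kw_k\le2$. We have $y=2\sum w_k/k-1$. The Cauchy–Schwarz inequality gives the left side of

$$\frac{(1-p)^2}{2-p}\le\sum_{k\ge2}\frac{w_k}k\le\frac{1-p}2,$$

and the bounds on $y$ follow. Since $\bar D=\mathbb E[Yg^{\mathsf T}]$ in real coordinates, Bessel's inequality gives $\|\bar D\|_F^2\le\mathbb E\|Y\|^2=(1-p)\delta$. ■

*Lemma 8.* The directional derivative of the objective at $h$ is $\xi\cdot x+\|x_{T_0}\|_1$. Hence recovery succeeds if $\mathcal K_\xi\cap\ker A_n=\{0\}$.

For the converse, let $\Gamma=\sup\{-\xi\cdot x:A_nx=0,\ \|x_{T_0}\|_1\le1\}$ and $S=T\cup\widehat T$. Recovery fails if $\Gamma>1$. Multiplying the columns in $T_0$ by $r>0$ multiplies $\Gamma$ by $r$. Their overall norm has a density and is independent of their direction, so $\Gamma\ne1$ almost surely. If $n<|S|$, then $\xi_S$ is almost surely outside the range of $A_{n,S}^H$, so $\Gamma=\infty$. If $n\ge|S|$ and $\Gamma<1$, any $x\in\mathcal K_\xi\cap\ker A_n$ has $x_{T_0}=0$, and hence $x=0$ almost surely.

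The polar cone consists of the vectors equal to $u\xi$ on $S$ and bounded by $u$ in modulus on $T_0$, for some $u\ge0$. Thus $F=\min_{u\ge0}J(u)$, where

$$J(u)=\|g_S-u\xi_S\|^2+\sum_{j\in T_0}(|g_j|-u)_+^2 .$$

The law of $J$ does not depend on $\xi$. The minimizer $u_*$ does not depend on the phases of $g_{T_0}$, so $\mu=-(\mathbb Eu_*)\xi$.

Assumption A keeps $t$ between two positive constants. By the choice of $t$, $\mathbb EJ'(t)=0$, and so $\|J'(t)\|_{L^4}\le C\sqrt M$ by independence. Since $J''\ge2s_1$,

$$|u_*-t|\le\frac{|J'(t)|}{2s_1},\qquad 0\le J(t)-F\le\frac{J'(t)^2}{4s_1}.$$

Therefore $\mathbb Eu_*=t+O(M^{-1/2})$ and $\|J(t)-F\|_{L^2}\le C$. The first estimate gives the form of $\nu$. With Lemma 9, it also gives $v\ge\|\mu\|^2\ge cM$.

Finally, $\mathbb EJ(t)=2\bar N$ and

$$\operatorname{Var}J(t)-2\mathbb EJ(t)=2t^2s_1+s_0(m_4-m_2^2-2m_2).$$

Integration by parts gives $m_4=(4+2t^2)m_2-4tm_1$. Using $s_0m_1=s_1t$, the right side equals $4\sigma^2$. The estimates for $\delta$ and $v$ follow. ■

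## Appendix B: Proof of Proposition 10

Three standard facts are used here and below.

(F1) Suppose that $X\prec Y$ with $Y\ge M^{-C}$ nonrandom, and that each moment of $X$ is polynomially bounded. Then conditional expectations and conditional $L^2$ norms of $X$ are also $\prec Y$. Likewise, if an event holds w.o.p., then w.o.p. its conditional probability is at least $1-M^{-B}$, for any fixed $B$.

(F2) A scalar or vector polynomial of bounded degree in Gaussian variables is dominated by its $L^2$ norm, by hypercontractivity. For Hermitian $G$, the variable $a^HGa-2\operatorname{tr}G$ is centered and has variance $4\|G\|_F^2$.

(F3) Let $X_1,\dots,X_M$ be adapted scalars with polynomially bounded conditional moments. Suppose that, conditionally on the past, $X_{j+1}\prec B_j$ uniformly, where the $B_j\in[M^{-C},M^C]$ are known at time $j$. Then $\sum_{j<n}(X_{j+1}-\mathbb E_jX_{j+1})\prec(\sum_{j<n}B_j^2)^{1/2}$. This follows by truncating, stopping at dyadic values of $\sum B_j^2$, and applying Azuma's inequality.

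*Step 1: A uniform estimate.* For a Lipschitz vector field $U$ on Gaussian space, put $\partial^*U(a)=a\cdot U(a)-\operatorname{tr}\nabla U(a)$. Meyer's inequality [17, Prop. 1.5.8] states that, for $k\ge2$,

$$\|\partial^*U\|_{L^k}\le C_k\big(\|\mathbb EU\|+\big\|\,\|\nabla U\|_F\big\|_{L^k}\big),\tag{8}$$

with $C_k$ independent of the dimension.

Let $V=\operatorname{tr}D$. Then $\partial^*\Pi=F-V$ and $\|D\|_F^2\le V$. Gaussian concentration gives $\|F-\delta\|_{L^k}\le C_k\sqrt\delta$. Hence (8) gives $\|V\|_{L^k}\le C_k\delta$, and then $\|V-\delta\|_{L^k}\le C_k\sqrt\delta$.

Put

$$\Delta(w)=\Pi(g+w)-\Pi g,\qquad \mathcal B(w)=F(g+w)-F(g)-2w\cdot\Pi g .$$

The function $\mathcal B$ is convex and nonnegative, and its gradient $2\Delta$ is 2-Lipschitz.

Fix $r>0$. Conditionally on $g$, apply (8) to $U(a)=\Delta(ra)$ and to $-iU$. The traces of their Jacobians are $rV(g+ra)$ and $0$. The second vanishes because $D$ is symmetric and multiplication by $i$ is skew. Both Jacobians have squared Frobenius norm at most $r^2V(g+ra)$. Also

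$$\mathbb E_a\|U\|^2\le\mathbb E_a[ra\cdot U]=r^2\,\mathbb E_aV(g+ra).$$

By homogeneity, $V(g+ra)$ has the law of $V(g)$. Since the law of $a$ is phase invariant, we obtain for every fixed $\theta\in\mathbb C$

$$\|a^H\Delta(\theta a)-\delta\theta\|_{L^k}\le C_k|\theta|\sqrt\delta .$$

The function $R(\theta)=\mathcal B(\theta a)-\delta|\theta|^2$ has gradient $2(a^H\Delta(\theta a)-\delta\theta)$. This gradient has Lipschitz constant $O_\prec(M)$. A union bound over a grid of mesh $M^{-2}$ gives

$$\nabla R(\theta)\prec1+|\theta|\sqrt\delta\quad\text{simultaneously for all }|\theta|\le1.\tag{9}$$

*Step 2: Minimization.* The polar of the sliced cone is the closure of $\mathcal K^\circ+\mathbb Ca$. Hence $F_a(g)=\inf_\theta F(g+\theta a)$. With $\theta_0=-a^H\Pi g/\delta\prec\delta^{-1/2}$,

$$F(g+\theta a)=F(g)-|a^H\Pi g|^2/\delta+\delta|\theta-\theta_0|^2+R(\theta).$$

The left side is convex in $\theta$. By (9), its minimum is therefore attained within $O_\prec(1/\delta)$ of $\theta_0$.

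Let $u=\Pi g/\|\Pi g\|$, taking any unit vector if $\Pi g=0$. Let $\zeta=a^Hu$ and $\theta_1=-\zeta/\sqrt\delta$. Since $\|\Pi g\|=\sqrt\delta+O_\prec(1)$, we have $\theta_1-\theta_0\prec1/\delta$. Consequently

$$F_a=F-|a^H\Pi g|^2/\delta+R(\theta_1)+O_\prec(\delta^{-1}),\qquad R(\theta_1)\prec\delta^{-1/2}.\tag{10}$$

*Step 3: Averaging over $a$.* Write $a=\bar\zeta u+a_\perp$. Let $a'=\zeta'u+a_\perp$, where $\zeta'$ is a fresh copy of $\zeta$. Then $g$, $\zeta$ and $a'$ are independent, and $a'$ is standard Gaussian. Put $w=\theta_1a_\perp$, so that $\theta_1a=w-|\zeta|^2u/\sqrt\delta$.

Convexity and smoothness give

$$0\le\mathbb E_{\zeta'}\mathcal B(\theta_1a')-\mathcal B(w)\le2|\theta_1|^2 .$$

By (9) applied to $a'$, we have $\mathcal B(\theta_1a')\prec1$. Hence $\mathcal B(w)\prec1$.

Since $w\cdot\Pi g=0$, we have $\mathcal B(w)=2\Pi g\cdot\Delta(w)+\|\Delta(w)\|^2$. We also have $\Pi g\cdot\Pi(g+w)\ge\Pi g\cdot(g+w)=F(g)$. Together these give

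$$0\le\Pi g\cdot\Delta(w)\le\mathcal B(w)/2,$$

so $u\cdot\Delta(w)\prec\delta^{-1/2}$. Expanding $\mathcal B$ at $w$ now yields

$$\mathcal B(\theta_1a)=\mathcal B(w)+O_\prec(\delta^{-1})=\mathbb E_{\zeta'}\mathcal B(\theta_1a')+O_\prec(\delta^{-1}).$$

Let $\mathcal HF(g)=\mathbb E_{\zeta,a'}F(g+\theta_1a')$. Averaging (10) over $a$ gives

$$\mathbb E_aF_a=\mathcal HF-2F/\delta-2+O_\prec(\delta^{-1}).\tag{11}$$

By homogeneity of $F$ and Mehler's formula, $\mathcal H$ multiplies the $k$th chaos component of $F$ by

$$\mathbb E(1+|\theta_1|^2)^{1-k/2}=1+(2-k)/\delta+O(k^2/\delta^2).$$

We use this for $k=0$, for $k=1$, and in combination with (7). The results are

$$\mathbb E\delta_a=\delta-2+O_\prec(\delta^{-1}),\qquad \mathbb E\mu_a=(1-\delta^{-1})\mu+O_\prec(\delta^{-1}),\tag{12}$$

$$\operatorname{Cov}_{a,g}(F,F-F_a)=4+O_\prec(\delta^{-1/2}).\tag{13}$$

*Step 4: Proof of (4).* We have $\mathbb E[\Pi g(\Pi g)^H]=\mu\mu^H+\Sigma$, where $\Sigma=\mathbb EYY^H$. This matrix has trace $(1-p)\delta$ and operator norm at most 2, so $\|\Sigma\|_F^2\le2\delta$. Averaging (10) over $g$ and using (F2) proves the first part of (4). The second part is in (12).

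*Step 5: Proof of (5).* By (10), $F-F_a=|\zeta|^2+O_\prec(\delta^{-1/2})$, and $\operatorname{Var}|\zeta|^2=4$. With (13), this gives

$$\operatorname{Var}_{a,g}F_a=\operatorname{Var}F-4+O_\prec(\delta^{-1/2}).$$

The left side equals $\mathbb E_a\operatorname{Var}_gF_a+\operatorname{Var}\delta_a$. By (4), $\operatorname{Var}\delta_a=4p^2+O_\prec(\delta^{-1/2})$. This proves the formula for $\mathbb Ev_a$.

Next put $\psi=F-\delta$ and $G=\mathbb E[\psi\,\Pi g(\Pi g)^H]$. By (10),

$$v_a-v=-2a^HGa/\delta+O_\prec(1).$$

Here $\operatorname{tr}G=\operatorname{Var}F\le4\delta$. We have $\|\mathbb E\psi Y\|\le\|\psi\|_{L^2}\le2\sqrt\delta$. For an independent copy $Y'$,

$$\|\mathbb E\psi YY^H\|_F^2\le\mathbb E\psi^2\,\big(\mathbb E|Y^HY'|^4\big)^{1/2}\le C\delta^2 .$$

The last bound holds because, given $Y'$, the variable $Y^HY'$ is centered and $\|Y'\|$-Lipschitz in $g$. Thus $\|G\|_F\le C\delta$, and (F2) gives $v_a-v\prec1$.

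*Step 6: Proof of (6).* We have $\mu_a=\frac12\mathbb E_g[gF_a]$. Also $\|\mathbb E[g\chi]\|\le\|\chi\|_{L^2}$ for any scalar function $\chi$. So (10) and integration by parts give

$$\mu_a-\mu=-\delta^{-1}\bar D(aa^H\mu)-\delta^{-1}\mathbb E_g[D(aa^HY)]+O_\prec(\delta^{-1/2}).$$

The remaining expectation equals $Z(a)+Z(ia)$, where in real coordinates $Z(a)_j=\sum_{k,l}\mathbb E[D_{jk}Y_l]a_ka_l$. Since $\operatorname{Cov}Y\preceq I$, the squares of these coefficients sum to at most $\mathbb E\|D\|_F^2\le\delta$. Moreover $\|\mathbb EZ\|=\|\mathbb E[DY]\|\le\sqrt\delta$. Hence $Z\prec\sqrt\delta$ by (F2).

Likewise $\bar D(aa^H\mu)\prec\delta$, so $\mu_a-\mu\prec1$. Finally,

$$\delta_a^{-1/2}=\delta^{-1/2}\Big(1+\frac{\delta-\delta_a}{2\delta}+O_\prec(\delta^{-2})\Big).$$

Multiplying by $\mu_a$ and using (12) proves both parts of (6). ■

## Appendix C: Proof of Lemmas 11 and 12

We apply Proposition 10 conditionally on $A_n$, for $n<\tau$.

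*Lemma 11.* (a) By (4) and (F3),

$$\delta_j-\delta_n-2(n-j)\prec\sqrt{n-j}+(n-j)/L .$$

W.o.p. the left side is therefore at most $(n-j)+L/8$ in absolute value, and $\delta_\tau\ge L/2$. This proves (a).

(b) By (4) and (5), $y_{j+1}-y_j\prec1/\delta_j$, and its conditional mean is $2(y_j-p_j^2)/\delta_j+O_\prec(\delta_j^{-3/2})$. Lemma 9 gives $p\le2y/(1+y)$, and hence $y-p^2\ge y(1-y)^2/4$. By (a) and (F3), w.o.p. for all $j\le n\le\tau$,

$$y_n\ge y_j+\sum_{k=j}^{n-1}\frac{y_k(1-y_k)^2}{2\delta_k}-L^{-1/3}.\tag{14}$$

Since $y_0\ge c_0/4$, this gives $y_n\ge y_0/2$, and the first claim follows.

Now suppose that $\delta_n\le c_1M$ and $y_n<3/4$. By (14), $y_k\in[y_0/2,4/5]$ for all $k\le n$. By (a), for small $c_1$ we have $n\ge\delta_0/6$ and $\sum_{k<n}1/\delta_k\ge\frac13\ln(c/c_1)$. For small enough $c_1$, (14) then gives $y_n>1$, which is impossible. Thus $p_n\ge y_n\ge3/4$.

(c) Since $\delta_{\tau-1}>0$, we have $N\ge\tau$. The real parts of the next $9L$ measurements are independent real Gaussian measurements. Gordon's theorem [3], [4] states that $m$ such measurements have a kernel meeting a closed convex cone nontrivially with probability at most $\exp(-(\sqrt{m-1}-\sqrt\delta)^2/2)$, provided $m-1>\delta$. Apply this with $m=9L$ and $\delta=\delta_\tau<L$. (If these rows would go beyond the $M$th, then $N\le M$ suffices.) ■

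*Lemma 12.* First consider one step. Put $d=\min(\delta,\delta')\ge L$ and $q=\nu^H\nu'$. By (6) and (F2), $\nu_a-\nu\prec\delta^{-1/2}$. Its inner product with any fixed unit vector is $O_\prec(1/\delta)$. Hence $q_a-q\prec1/d$. With $\zeta=a^H\nu$ and $\zeta'=a^H\nu'$, (6) also gives

$$\mathbb Eq_a-q=\frac1{\delta\delta'}\,\mathbb E\big[(\bar D(\zeta a))^H\bar D'(\zeta'a)\big]+O_\prec(d^{-3/2}).$$

Resample the component of $a$ in the complex span of $\nu,\nu'$, while keeping $\zeta,\zeta'$ unchanged. This changes the right side by $O_\prec(d^{-3/2})$, and it makes $a$ independent of $(\zeta,\zeta')$.

If $\nu=0$, the expectation vanishes. Otherwise $\zeta'=(q/p)\zeta+\zeta''$, where $\zeta''$ is centered and independent of $\zeta$. The term $\zeta''$ contributes nothing, by real linearity. Since $\mathbb E|\zeta|^2=2p$, the Cauchy–Schwarz inequality bounds the rest by $2|q|\,\|\bar D\|_F\|\bar D'\|_F$. Lemma 9 now gives

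$$|\mathbb Eq_a-q|\le\Big(\frac{1-p}{\delta}+\frac{1-p'}{\delta'}\Big)|q|+O_\prec(d^{-3/2}).\tag{15}$$

Now take $n<\min(\tau,\tau')$ and put $\ell_j=\min(\delta_n,\delta_n')/2+(n-j)$. By Lemma 11, w.o.p. $\delta_j,\delta_j'\ge\ell_j$ for all $j\le n$, and the bracket in (15) at time $j$ is at most

$$\gamma_j=\frac1{2\ell_j}+\frac2{c_1M}.$$

We sum the increments of $q_j$ using (F3). Note that $\sum_{k<j}\ell_k^{-2}\le\ell_j^{-1}$, that $\sum_{k<j}\ell_k^{-3/2}\le2\ell_j^{-1/2}$, and that $\ell_j\le2M$. For any fixed $\eta>0$, we obtain w.o.p.

$$|q_j|\le\Lambda\,\ell_j^{-1/2}+\sum_{k<j}\gamma_k|q_k|\quad(j\le n),\qquad \Lambda=M^\eta\big(1+\sqrt M|q_0|\big).$$

We have $\prod_{j<k<n}(1+\gamma_k)\le C(\ell_j/\ell_n)^{1/2}$ and $\sum_j\gamma_j\le C\ln M$. The discrete Gronwall inequality therefore gives $|q_n|\le C\Lambda\ell_n^{-1/2}\ln M$. ■

## Appendix D: Proof of Theorem 7

Take $\kappa=\epsilon/2$, $\eta=\kappa/10$ and $b'=b+10$. Write $\mathbb E_{\mathcal K}$ for the average over the cone, with $A$ fixed.

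*Step 1: The predicted outage.* Freeze all processes at $\tau$, and let $W_n=\delta_{n\wedge\tau}+2(n\wedge\tau)$. Define

$$x_n=\frac{z-W_n}{\sqrt{v_{n\wedge\tau}}},\qquad U_n(z)=Q(x_n),\qquad \bar U_n(z)=\mathbb E_{\mathcal K}U_n(z).$$

If the variance is zero, set $U_n(z)=1\{W_n>z\}$. Then $\bar U_0(z)=Q((z-\delta)/\sqrt v)$. Put $\varpi=\bar U_0(1-\bar U_0)+M^{-b}$. The Mills ratio bound gives

$$|\bar U_0'(z)|+|\varpi'(z)|\le C\sqrt{(\ln M)/M}\;\varpi(z).\tag{16}$$

We claim that w.o.p., for all $n\le M$ and all integers $z$,

$$|\bar U_n(z)-\bar U_0(z)|\le LM^{-1/2}\varpi(z).\tag{17}$$

This is immediate for $z\notin[-M,5M]$, since $0\le W_n\le4M$ and $v_n\le4M$.

By Lemmas 11 and 12 and (F1), w.o.p. the rows satisfy two conditions at every time $n$:

- The cones with $n<\tau$ and $v_n<c_1\delta_n$ have measure at most $M^{-b'}$.
- The pairs of cones with $n<\min(\tau,\tau')$ and $|q_n|>M^\eta\min(\delta_n,\delta_n')^{-1/2}$ have product measure at most $M^{-2b'}$.

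Let $n_*$ be the first time at which (17) or one of these conditions fails, with $n_*=M$ if there is none. It is a stopping time for the rows. We now estimate one increment at a time $n<n_*$.

*Step 2: Few cones contribute.* Call a cone *active* if $n<\tau$, $v_n\ge c_1\delta_n$ and $|x_n|\le\ln M$. By (4) and (5), inactive cones contribute $O_\prec(M^{-b'})$ to $\bar U_{n+1}-\bar U_n$.

For an active cone, $\delta_n$ and $v_n$ are both comparable to the nonrandom number $d=z-2n$, and $L/2\le d\le3M$. Let

$$\omega=\mathbb E_{\mathcal K}\big[\phi(x_n)1_{\rm active}\big],\qquad w=\lceil\sqrt d/\ln M\rceil .$$

For $0<r\le1$ we have $Q(x-r)-Q(x+r)\ge r\phi(x)$. Apply this with $r=w/\sqrt{v_n}$. Since $U_n$ is nonincreasing for every cone, (16) and (17) give

$$\omega\le C\ln M\,\big[\bar U_n(z-w)-\bar U_n(z+w)\big]\le C\ln M\;\frac{L+\sqrt d}{\sqrt M}\,\varpi(z).\tag{18}$$

*Step 3: One increment.* The function $U=Q((z-W)/\sqrt v)$ satisfies $\partial_vU=\frac12\partial_W^2U$. Let $a=a_{n+1}$. For an active cone, the increments of $W$ and $v$ are $O_\prec(1)$. By (4) and (5),

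$$\mathbb E_a(W_{n+1}-W_n)\prec d^{-1},\qquad \mathbb E_a\big[(W_{n+1}-W_n)^2+v_{n+1}-v_n\big]\prec d^{-1/2}.$$

On the range reached by these increments, $\partial_W^j\partial_v^kU$ is $O_\prec(\phi(x_n)d^{-j/2-k})$ for $1\le j+k\le3$. Taylor's formula gives, up to additive errors $O_\prec(M^{-b'})$,

$$\mathbb E_a(U_{n+1}-U_n)\prec\phi(x_n)\,d^{-3/2},$$

$$U_{n+1}-U_n=-\frac{\phi(x_n)}{\sqrt{v_n}}\big(|a^H\nu_n|^2-2p_n\big)+O_\prec\big(\phi(x_n)/d\big).$$

Average over the cones, using (F1). The leading term becomes $-(a^HGa-2\operatorname{tr}G)$, where

$$G=\mathbb E_{\mathcal K}\big[1_{\rm active}\,\phi(x_n)v_n^{-1/2}\,\nu_n\nu_n^H\big].$$

The number $\|G\|_F^2$ is an average over two independent cones of their weights times $|q_n|^2$. The second condition in Step 1 therefore gives

$$\|G\|_F^2\le CM^{2\eta}\omega^2/d^2+M^{-2b'}.$$

By (F2),

$$\bar U_{n+1}-\bar U_n\prec M^\eta\omega/d+M^{-b'},\qquad \mathbb E_a(\bar U_{n+1}-\bar U_n)\prec\omega d^{-3/2}+M^{-b'}.\tag{19}$$

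*Step 4: Summation.* For fixed $z$, each integer $d\in[L/2,3M]$ occurs at most once. Over this range,

$$\sum_d(L+\sqrt d)\,d^{-3/2}\prec\sqrt L,\qquad \sum_d(L+\sqrt d)^2d^{-2}\prec L .$$

By (18), (19) and (F3), for all $n\le n_*$ and all integers $z\in[-M,5M]$,

$$\bar U_n(z)-\bar U_0(z)\prec M^\eta\sqrt L\,M^{-1/2}\varpi(z).$$

This is smaller than the right side of (17) by a power of $M$. So w.o.p. (17) does not fail at $n_*$. The other two conditions hold w.o.p. at all times, and the claim follows.

*Step 5: Conclusion.* By Lemma 11(c), w.o.p. $|2N-W_M|\le20L$. Also $v_\tau\le2L$. By (F1), w.o.p. for all $z$,

$$\bar U_M(z+21L)-M^{-b'}\le\mathbb P(2N>z\mid A)\le\bar U_M(z-21L)+M^{-b'}.$$

Round the arguments outward to integers and apply (16) and (17). This gives

$$|\mathbb P(2N>z\mid A)-\bar U_0(z)|\le CL\sqrt{(\ln M)/M}\;\varpi(z),$$

which implies (2) for large $M$. ■

## Appendix E: Proof of the Results in Section III

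*Theorem 2.* By Lemma 8 and Hoeffding's inequality, $|\nu^H\nu'|\le|\xi^H\xi'|/s_1\prec M^{-1/2}$. Apply Theorem 7 with $\epsilon/2$ and $b+1$. By Lemma 8, replacing $(\delta/2,\sqrt v/2)$ by $(\bar N,\sigma)$ changes $x$ by $O((1+|x|)/\sqrt M)$. This changes $Q(x)$ by at most $CM^{-1/2}\ln M\;Q(x)\Phi(x)+M^{-b-1}$, which is absorbed in (2). ■

*Corollary 3.* Use Theorem 2 with $\epsilon/2$ and $b+2$. For the mean, sum (2) over $z=0,\dots,M-1$. The terms $Q(x)$ sum to $\bar N+O(1)$, and the terms $Q(x)\Phi(x)$ sum to $O(\sqrt M)$.

For the second claim, note that $\phi(x)/Q(x)\ge c$ when $x\ge-1$. Moving $z$ by $M^\epsilon/2$ thus changes $Q(x)$ by a relative amount at least $cM^{\epsilon-1/2}$. This exceeds the error in (2). ■

*Corollary 4.* Apply Theorem 2 to each user, with $\epsilon/2$ and $2b+1$, and take a union bound. Given $A$, the overheads are independent. Let $Q_k=Q((z-\bar N_k)/\sigma_k)$, $\Lambda=\sum_kQ_k$ and $\rho=M^{-1/2+\epsilon/2}$.

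Up to a total error $M^{-b-1}$, the joint success probability is $\prod_k(1-Q_k)(1+\theta_k\rho Q_k)$ for some $|\theta_k|\le1$. Each factor is at most $e^{-Q_k/2}$, and this remains true when the $\theta_k$ are scaled down to zero. Differentiating along this scaling shows that the product differs from $\prod_k(1-Q_k)$ by at most $C\rho\Lambda e^{-\Lambda/2}\le C\rho$. This proves (3). The Gumbel limit is then the classical limit for the maximum of $K$ independent normal variables. ■

*Proposition 5.* Take $\kappa=1/10$ and let $\bar W_n=\mathbb E_{\mathcal K}W_n$. By Lemma 11(c), $2\mathbb E[N\mid A]=\bar W_M+O_\prec(L)$. By (4) and Lemma 11(a), $\bar W_M-\delta$ is a sum of martingale differences plus $O_\prec(1)$.

For $n\le\delta/6$, Lemma 11(a) gives $n<\tau$ and $\delta_n\ge\delta/4$ w.o.p. By (4), the corresponding martingale difference is

$$-\big(a_{n+1}^HG_na_{n+1}-2\operatorname{tr}G_n\big)+O_\prec(M^{-1/2}),\qquad G_n=\mathbb E_{\mathcal K}[\nu_n\nu_n^H].$$

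We have $\|G_n\|_F\ge\|\mathbb E_{\mathcal K}\nu_n\|^2$. By (F2) and Jensen's inequality, this difference has second moment at least $4\|\mathbb E\nu_n\|^4-o(1)$.

By (6), $\mathbb E\nu_n=\mathbb E\nu_0+O_\prec(M^{-1/2})$. By Lemma 8 and the hypothesis, $\|\mathbb E\nu_0\|\ge c$. Martingale differences are orthogonal, so their sum has variance at least $cM$. The remaining terms are $o(\sqrt M)$ in $L^2$. ■
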